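# CONVEXITY AND ALMOST EVERYWHERE SENSITIVITY IN SET-OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the set of attainable values of a set-optimization problem in $\mathbb R^m$, $m\ge2$, varies with a finite-dimensional parameter. This set is assumed to be locally bounded.

For jointly cone-convex problems we find the exact worst-case order, in the mean, of its second differences in the norm of the Kuroiwa–Nuriya embedding. The order is $t^{4/3}$ for $m=2$, $t/\log(1/t)$ for $m=3$, and $t$ for $m\ge4$. If $m\le3$, then at almost every parameter the value map is differentiable in the completed embedding space, and the scalarized dual problems are uniformly well-posed. If $m\ge 4$, both properties can fail at every parameter.

For jointly cone-quasiconvex problems the value map is pointwise Hölder almost everywhere with exponent $1/m$, which is sharp for the Pareto cone. Under quasiconvexity in the embedding sense and upper semicontinuity in the decision variable, the sharp exponent is $2/(m+1)$.

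*Mathematics Subject Classification*: 90C31, 90C29, 49J53, 49K40, 52A20.

*Key words and phrases*: Set-optimization, Embedding, Differentiability, Well-posedness, Generalized convexity.

## 1. INTRODUCTION

In scalar optimization, convexity alone forces the optimal value to be regular at almost every parameter. A convex function has a second-order expansion almost everywhere [1], and a quasiconvex function is differentiable almost everywhere [8]. In vector and set-optimization the optimal value is a whole efficient front. The scalar theorems can be applied to each weighted problem, but they give uncountably many exceptional null sets and no estimate for the front as a whole.

The embedding of Rådström [21], in the ordered form of Kuroiwa and Nuriya [17], turns a convex front into a point of a normed space. Crespi, Kuroiwa and Rocca [9] used it to define quasiconvexity in the embedding sense. They proved global well-posedness for this class under continuity and boundedness assumptions, and asked whether the larger class of cone-quasiconvex maps [15] behaves in the same way; see also [10]. Derivatives defined through embeddings go back to [2] and were applied to set-optimization in [16]. Their existence does not follow from the theory of convex operators (see [23]), which needs additional properties of the range space. Indeed, the convex operator $u\mapsto|u-\cdot\,|$ from $(0,1)$ to $C[0,1]$ is nowhere differentiable.

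Sensitivity of efficient fronts is usually studied near one point of the graph, by graphical derivatives or coderivatives [22, 7, 3]. The Rademacher theorem of [11] also concerns graphical derivatives. The convexity that it requires of them is automatic for maps with convex graph.

Here we determine what each kind of convexity guarantees for the whole front. We consider problems in $\mathbb R^m$, $m\geq 2$, with locally bounded attainable values. The convexity assumption is made jointly in the parameter and the decision. For a change of size $t$ in the parameter we obtain the following orders.

| Class | Quantity estimated | Order |
|---|---|---|
| quasiconvex | increment, a.e. | $t^{1/m}$ |
| quasiconvex in the embedding sense, upper semicontinuous in the decision | increment, a.e. | $t^{2/(m+1)}$ |
| convex, $m=2$ | linearization error, a.e. and in the mean | $t^{4/3}$ |
| convex, $m=3$ | linearization error, in the mean | $t/\log(1/t)$ |
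| convex, $m\ge4$ | second difference | $t$ |

None of these orders can be improved. We prove this for the Pareto cone in the first row and for every ordering cone in the others. For $m=3$ the estimate also holds almost everywhere, up to a power of $\log\log(1/t)$. Thus a convex front with two or three objectives is differentiable at almost every parameter, whereas with four objectives it may have no one-sided derivative anywhere. The first two rows show that the class of [9] has strictly better stability than the class of [15].

The dichotomy between $m\le 3$ and $m\ge4$ has close relatives in convex geometry. After conjugation, a kink of a weighted value function becomes a segment on a convex surface, parallel to a fixed subspace. Directions of boundary segments were studied in [14]. Pavlica and Zajíček [20] treated those parallel to a subspace and linked the subject to differences of convex functions. The same change of behaviour appears in the Morse–Sard theorem, which holds with two derivatives in the plane [19, 5] and fails in three variables [24]. Our main contribution is the rates, which to our knowledge are new. The case $m=3$ rests on a sharp planar inequality: points $s_1,\dots,s_N$ with $|s_i-s_j|^2\ge|i-j|$ have diameter at least $c\sqrt N\log N$.

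Section 2 fixes the notation, and Section 3 treats the two quasiconvex classes. Section 4 proves the planar inequality. Section 5 contains the results on convex problems, and Section 6 lists what remains open.

## 2. SETTING

Throughout, $m\ge2$ and $K\subseteq\mathbb R^m$ is a closed convex pointed cone with nonempty interior. We fix $p\in\operatorname{int}K$ and put
$$W=\{w\in\mathbb R^m:\ \langle w,k\rangle\ge0\ \ \forall k\in K,\quad \langle w,p\rangle=1\}.$$
This is a compact convex set of dimension $m-1$. We write $\mathcal B$ for the closed Euclidean unit ball, $\operatorname{vol}$ for Lebesgue measure, and $\chi$ for the family of nonempty compact convex subsets of $\mathbb R^m$. The letters $c,C$ denote positive constants that may change from line to line.

The normed space of [17] consists of equivalence classes of pairs $(A,B)\in\chi^2$. Sending such a class to the function $w\mapsto\inf\langle w,A\rangle-\inf\langle w,B\rangle$ is a linear isometry into $C(W)$ with the maximum norm. We work directly in $C(W)$, so derivatives take values in the completion of the embedding space.

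For nonempty bounded sets $A,A'$ we use the pseudometric
$$d_K(A,A')=\inf\{r\ge0:\ A+rp\subseteq A'+K,\ \ A'+rp\subseteq A+K\}.$$
It is equivalent to the Hausdorff distance between $A+K$ and $A'+K$. When these two sets are convex, separation gives
$$d_K(A,A')=\max_{w\in W}\big|\inf\langle w,A\rangle-\inf\langle w,A'\rangle\big|,$$
which is their distance in the embedding space.

Let $U\subseteq\mathbb R^n$ be open and convex, and let $X$ be a real normed space. Let $D\subseteq U\times X$ be a convex set whose sections $D(u)$, $u\in U$, are nonempty. Given $F:D\to\chi$, we consider the problems
$$(P_u)\qquad \min_{x\in D(u)}F(u,x).$$
The *value map*, its scalarizations and its embedding are
$$V(u)=\bigcup_{x\in D(u)}F(u,x),\qquad v(u,w)=\inf\langle w,V(u)\rangle,\qquad f(u)=v(u,\cdot)\in C(W).$$
The front of $(P_u)$ is the boundary of $V(u)+K$. **We always assume that $V$ is bounded on compact subsets of $U$.** Single-valued $F$ gives vector optimization. The choice $X=\{0\}$ gives $V=F$, so our results also apply to set-valued objectives themselves.

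**Definition 1** (see [9, 15]). The map $F$ is

- *$K$-convex* if $\theta F(z)+(1-\theta)F(z')\subseteq F(\theta z+(1-\theta)z')+K$ for all $z,z'\in D$ and $\theta\in[0,1]$;
- *$K$-quasiconvex in the embedding sense* if $\{z\in D: A\subseteq F(z)+B+K\}$ is convex for all $A,B\in\chi$;
- *$K$-quasiconvex* if $\{z\in D: y\in F(z)+K\}$ is convex for all $y\in\mathbb R^m$.

Each property implies the next. We call $F$ *upper semicontinuous in the decision* if, for all $(u,x_0)\in D$ and $\varepsilon>0$, we have $F(u,x)\subseteq F(u,x_0)+K+\varepsilon\mathcal B$ for all $x\in D(u)$ near $x_0$.

**Proposition 1.** *(i) If $F$ is $K$-convex, then all sets $V(u)+K$ and all functions $v(\cdot,w)$ are convex, and $f$ is locally Lipschitz.*

*(ii) If $F$ is $K$-quasiconvex in the embedding sense and upper semicontinuous in the decision, then all sets $V(u)+K$ are convex.*

*Proof.* (i) By definition, the graph of $V+K$ is convex. Hence the functions $v(\cdot,w)$ are convex. They are locally bounded uniformly in $w$, and therefore locally Lipschitz uniformly in $w$.

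(ii) Let $y_i\in F(u,x_i)$ for $i=0,1$, and let $y\in[y_0,y_1]$. It suffices to show that $y\in V(u)+K$. For $\theta\in[0,1]$ put
$$I_\theta=[y_0,y_1]\cap\big(F(u,(1-\theta)x_0+\theta x_1)+K\big).$$
Definition 1 with $A=\{0\}$ and $B=-[y_0,y_1]$ shows that $I_\theta$ is nonempty. Consider the set of $\theta$ for which $I_\theta$ meets $[y_0,y]$ and the set for which it meets $[y,y_1]$. Both are nonempty, both are closed by upper semicontinuity, and together they cover $[0,1]$. So they have a common element $\theta$. Since $I_\theta$ is convex, it contains $y$. ■

Two devices will be used in the examples. First, for $w\in W$ and $\alpha\in\mathbb R$ let $y(w,\alpha)=(\alpha+|w|^2)p-2w$. Then
$$\langle w',y(w,\alpha)\rangle=\alpha+|w'-w|^2-|w'|^2\qquad(w'\in W).\tag{1}$$
Second, if $V_1,V_2,\dots$ are uniformly bounded maps with values in $\chi$, then the Minkowski series $\sum_j2^{-j}V_j$ has values in $\chi$. Its scalarization is $\sum_j2^{-j}v_j$.

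We also use two classical facts [13].

- *Vitali's lemma.* A family of closed balls with positive bounded radii has a countable disjoint subfamily whose fivefold dilates cover the union of the family.
- *Sobolev's inequality.* Every compactly supported Lipschitz function $\zeta$ on $\mathbb R^2$ satisfies $\|\zeta\|_{L^2}\le\|\nabla\zeta\|_{L^1}$.

## 3. QUASICONVEXITY AND HÖLDER STABILITY

Put
$$\operatorname{osc}(u,t)=\sup_{|h|\le t}d_K(V(u+h),V(u)).$$
A moving front sweeps out volume. Quasiconvexity in the embedding sense allows us to add a ball to the front first, and the rounded front sweeps out more.

**Lemma 1.** *Let $A,A'\subseteq M\mathcal B$ be nonempty and $d_K(A,A')>r$, where $0<r\le1$. The following hold with $c,C$ depending only on $M,K,p$.*

*(i) The symmetric difference of $A+K$ and $A'+K$ contains a Borel subset of $C\mathcal B$ of volume at least $cr^m$.*

*(ii) If $A+K$ and $A'+K$ are convex, the symmetric difference of $A+\mathcal B+K$ and $A'+\mathcal B+K$ contains a Borel subset of $C\mathcal B$ of volume at least $cr^{(m+1)/2}$.*

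*Proof.* By symmetry we may assume that $a+rp\notin A'+K$ for some $a\in A$. For (i) take $a+r(K\cap(p-K))$.

For (ii), separation gives a unit vector $e$ with $\langle e,a+rp\rangle\le\inf\langle e,A'+K\rangle$. It is a positive multiple of an element of $W$. Hence $\langle e,p\rangle\ge c_1$ for some $c_1\in(0,1]$ depending only on $W$. The cap
$$\{y\in a+\mathcal B:\ \langle e,y-a\rangle<-1+c_1r\}$$
misses $A'+\mathcal B+K$ and has the required volume. ■

**Lemma 2.** *Let $L\subseteq\mathbb R^n$ be convex. Consider countably many balls $u_i+t_i\mathcal B$ with $|u_i|\le M$ and $0<t_i\le1$, each meeting both $L$ and its complement. If the balls $u_i+2t_i\mathcal B$ are pairwise disjoint, then $\sum_it_i^{n-1}\le C$, where $C$ depends only on $n$ and $M$.*

*Proof.* The ball $u_i+t_i\mathcal B$ contains a boundary point $z_i$ of $\operatorname{cl}L$. Let $e_i$ be an outer unit normal at $z_i$, and put $T_i=[z_i,z_i+e_i]+t_i\mathcal B$. The metric projection onto $\operatorname{cl}L$ is nonexpansive and sends $[z_i,z_i+e_i]$ to $z_i$. It therefore sends $T_i$ into $u_i+2t_i\mathcal B$, so the sets $T_i$ are disjoint. They lie in $(M+3)\mathcal B$, and $\operatorname{vol}T_i\ge ct_i^{n-1}$. ■

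**Theorem 1.** *(i) If $F$ is $K$-quasiconvex, then $\operatorname{osc}(u,t)=O(t^{1/m})$ as $t\downarrow0$, for almost every $u\in U$.*

*(ii) If $F$ is $K$-quasiconvex in the embedding sense and upper semicontinuous in the decision, then $\operatorname{osc}(u,t)=O(t^{2/(m+1)})$ as $t\downarrow0$, for almost every $u\in U$.*

*Proof.* Put $B=\{0\}$ and $\gamma=m$ in case (i). Put $B=\mathcal B$ and $\gamma=(m+1)/2$ in case (ii). For each $y\in\mathbb R^m$ the set
$$L_y=\{u\in U:\ y\in V(u)+B+K\}$$
is the projection of a convex subset of $D$, so it is convex.

Fix a compact set $Q$ and $t_0>0$ with $Q+t_0\mathcal B\subseteq U$. Let $E$ be the set of $u\in Q$ at which the conclusion fails, and let $\lambda\ge1$. For each $u\in E$ there are $t\le\min\{t_0,1/\lambda\}$ and $u'\in u+t\mathcal B$ such that
$$d_K(V(u),V(u'))>(\lambda t)^{1/\gamma}.$$
By Vitali's lemma we can select countably many such triples $(u_i,t_i,u_i')$ for which the balls $u_i+2t_i\mathcal B$ are disjoint and the balls $u_i+10t_i\mathcal B$ cover $E$.

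Lemma 1 and Proposition 1(ii) provide Borel sets $Y_i$, all contained in one fixed ball, with $\operatorname{vol}Y_i\ge c\lambda t_i$. For $y\in Y_i$, exactly one of $u_i,u_i'$ belongs to $L_y$. Applying Lemma 2 for each $y$, we get
$$c\lambda\sum_it_i^n\le\int\sum_it_i^{n-1}\mathbf 1_{Y_i}(y)\,dy\le C.$$
So $E$ has outer measure at most $C/\lambda$, with $C$ independent of $\lambda$. Let $\lambda\to\infty$. ■

No continuity in the parameter was needed. The next two examples show that both exponents are optimal, even for continuous data. The first is a resource allocation problem based on the classical interlacing of binary digits.

**Example 1.** Let $K=\mathbb R^m_+$, $p=(1,\dots,1)$ and $U=(0,1)^n$. For $a\in(0,1]$ with nonterminating binary expansion $\sum_la^{(l)}2^{-l}$, put $\phi(a)=\sum_la^{(l)}2^{-ml}$. Put $\phi(0)=0$. The function $\phi$ is strictly increasing and left continuous. Hence
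$$g(x)=\max\{a\in[0,1]:\phi(a)\le x\},\qquad x\ge0,$$
is nondecreasing and maps onto $[0,1]$, so it is continuous. Moreover $g(x)\ge a$ if and only if $x\ge\phi(a)$. Define
$$D=\Big\{(u,x)\in U\times\mathbb R^m_+:\ \sum_{i=1}^m2^{i-1}x_i\le u_1\Big\},\qquad F(u,x)=\{-(g(x_1),\dots,g(x_m))\}.$$
Then $F$ is continuous and $K$-quasiconvex. The map $V$ depends only on $u_1$, and we write $V(u_1)$. For $y\in[0,1]^m$,
$$-y\in V(u_1)+K\iff Z(y):=\sum_i2^{i-1}\phi(y_i)\le u_1.$$

The number $Z(y)$ has an expansion in base $2^m$ with digits $\sum_i2^{i-1}y_i^{(l)}$. Let $h=2^{-ml}$, and let $j$ be an integer with $0<jh<(j+1)h<1$. The first $l$ digits of the terminating expansion of $jh$ determine a cube $\prod_i(a_i,a_i+2^{-l}]$ on which $jh<Z\le(j+1)h$. If $y$ is its upper corner, then $-y\in V((j+1)h)+K$, whereas $-y+rp\notin V(jh)+K$ for $0\le r<2^{-l}$. Therefore
$$d_K\big(V(jh),V((j+1)h)\big)\ge h^{1/m}.$$
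By the triangle inequality, $\limsup_{t\downarrow0}t^{-1/m}\operatorname{osc}(u,t)\ge1/2$ at **every** $u\in U$. Since $1/m<2/(m+1)$, Theorem 1(ii) does not extend to $K$-quasiconvex maps.

The second example uses disjoint caps of a paraboloid, as in the entropy estimates of [6].

**Example 2.** Let $K$ be arbitrary, and let $\omega$ be a positive function with $\omega(t)=o(t^{2/(m+1)})$. There is $c_0>0$ such that, for each integer $q\ge2$, the set $W$ contains $N=q^{m-1}$ points $w^0,\dots,w^{N-1}$ with
$$|w^i-w^j|^2\ge r:=c_0q^{-2}\qquad(i\ne j).$$
Put $h=q^{-(m+1)}$. For integers $\nu=bN+i\in[0,1/h]$, with $0\le i<N$, let $y_\nu=y(w^i,-br)$. Set $V_q(\nu h)=\operatorname{conv}\{y_0,\dots,y_\nu\}$, and interpolate by Minkowski combinations between grid points. These maps on $[0,1]$ are continuous, increasing for inclusion, and bounded uniformly in $q$.

By (1), $\langle w^i,y_\mu\rangle\ge\langle w^i,y_\nu\rangle+r$ for all $\mu<\nu=bN+i$. An interval of length $2h$ contains a full step of the grid, so
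$$\max_{w\in W}\big(v_q(u,w)-v_q(u+2h,w)\big)\ge c_0h^{2/(m+1)}\qquad(0\le u\le1-2h).$$
Choose $q_j\uparrow\infty$ so that the corresponding steps satisfy $\omega(2h_j)\le4^{-j}h_j^{2/(m+1)}$. Take $X=\{0\}$, $U=(0,1)^n$ and $F(u)=\sum_j2^{-j}V_{q_j}(u_1)$.

The map $F$ is Hausdorff continuous. It depends only on $u_1$ and increases with it, so it is $K$-quasiconvex in the embedding sense. The scalar increments of all the summands have the same sign. Hence $\operatorname{osc}(u,2h_j)\ge c_02^j\omega(2h_j)$ for every $u\in U$ and all large $j$.

## 4. SPREADING SEQUENCES

**Definition 2.** Let $r>0$. A sequence $s_1,\dots,s_N$ in a Euclidean space is *$r$-spreading* if $|s_i-s_j|^2\ge r|i-j|$ for all $i,j$.

For an $r$-spreading sequence in the unit disc, comparison of areas gives $rN\le C$. That bound would yield nothing beyond Lipschitz continuity in Section 5. The order of the points forces two further logarithms.

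**Theorem 2.** *There is an absolute constant $C$ such that every $r$-spreading sequence of length $N$ in a planar disc of radius $\varrho$ satisfies*
$$rN\log^2N\le C\varrho^2.$$

*Proof.* We may assume $N\ge3$ and, after scaling, $r=1$. Put
$$\rho(z)=\min_i|z-s_i|,\qquad\psi(z)=\min_i\big(i+2|z-s_i|^2\big).$$
Since $|i-j|\le2|z-s_i|^2+2|z-s_j|^2$, we have
$$|\psi(z)-i|\le2|z-s_i|^2\qquad\text{for all }i.\tag{2}$$
Suppose that $i$ attains the minimum defining $\psi(z)$ and that $j$ attains the one defining $\rho=\rho(z)$. With $a=|z-s_i|$,
$$2a^2\le j-i+2\rho^2\le(a+\rho)^2+2\rho^2,$$
so $a\le3\rho$. Thus the locally Lipschitz function $\psi$ satisfies $|\nabla\psi|\le12\rho$ almost everywhere.

For an integer $x$ and $\ell>0$ define
$$g_x=|\psi-x|+\rho^2,\qquad\Omega(x,\ell)=\{z\in\mathbb R^2:\ g_x(z)<\ell\}.$$
Then $|\nabla g_x|\le14\rho$ almost everywhere. Sobolev's inequality for $(2\ell-g_x)_+$ gives
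$$\ell\,\big(\operatorname{vol}\Omega(x,\ell)\big)^{1/2}\le14\int_{\Omega(x,2\ell)}\rho.\tag{3}$$

Call $x$ *$j$-admissible* if $[x-4^j,x+4^j]\subseteq[1,N]$. For $j\ge0$ with $2\cdot4^j+1\le N$, let
$$a_j=4^{-j}\min\{\operatorname{vol}\Omega(x,4^j):\ x\text{ is }j\text{-admissible}\}.$$
By (2), $\Omega(x,1)$ contains the disc of radius $1/2$ around $s_x$. Hence $a_0\ge\pi/4$.

Let $x$ be $j$-admissible and $0\le i<j$. Write $L=4^j$ and $\ell=4^i$. Divide $[x-L/2,x+L/2]$ into $L/(4\ell)$ intervals of length $4\ell$. Their midpoints $x'$ are $i$-admissible integers. The sets $\Omega(x',2\ell)$ are pairwise disjoint, because $\psi$ maps them into disjoint intervals. They lie in $\Omega(x,L)\cap\{\rho^2<2\ell\}$. Summing (3) over the midpoints, we obtain
$$L\sqrt{a_i}\le56\int_{\Omega(x,L)}2^{-i}\rho\;\mathbf 1_{\{2^{-i}\rho<\sqrt2\}}.$$
At every point, the sum of these integrands over $i$ is at most $2\sqrt2$. Summing over $i<j$ and minimizing over $x$ therefore gives
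$$\sum_{i<j}\sqrt{a_i}\le160\,a_j.$$
It follows by induction that $a_j\ge\kappa^2(j+1)^2$ with $\kappa=1/640$. Indeed, for $j\ge1$ the left side is at least $\kappa j(j+1)/2\ge\kappa(j+1)^2/4$.

Take the largest $j$ with $2\cdot4^j+1\le N$, so that $4^j>(N-1)/8$. Since $4\varrho^2\ge|s_N-s_1|^2\ge N-1$, we have $2^j\le2\varrho$. Thus $\Omega(x,4^j)\subseteq\{\rho<2^j\}$ lies in a disc of radius $3\varrho$. We conclude that
$$9\pi\varrho^2\ge\kappa^24^j(j+1)^2\ge cN\log^2N.\qquad■$$

The next lemma shows that Theorem 2 is sharp and that there is no such gain in dimension three. Its Cantor constructions are of the kind used in [24, 4].

**Lemma 3.** *(i) For every integer $L\ge1$, the unit square contains an $r$-spreading sequence of length $N=4^L$ with $r=1/(9N(L+1)^2)$.*

*(ii) There is a map $s:[0,1]\to[0,1]^3$ with $|s(\sigma)-s(\tau)|^2\ge|\sigma-\tau|/16$ for all $\sigma,\tau$.*

*Proof.* (i) Put $\theta=L/(2L+2)$. Starting from the unit square, replace every square by its four corner squares of ratio $\theta$, and do this $L$ times. List the final squares lexicographically and choose a point $s_i$ in each. If the last common ancestor of two of them has generation $l<L$, then $|i-j|<4^{L-l}$. Since $(2\theta)^L\ge1/3$,
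$$|s_i-s_j|\ge(1-2\theta)\theta^l\ge\frac{2^{-l}}{3(L+1)}.$$

(ii) Iterate indefinitely the same construction with the eight corner cubes of ratio $\theta=3/8$. Fix an octal expansion of each $\tau$, and let $s(\tau)$ be the point with that address. If the expansions of $\sigma\neq\tau$ first differ in position $l+1$, then $|\sigma-\tau|\le8^{-l}\le\theta^{2l}$ and $|s(\sigma)-s(\tau)|\ge\theta^l/4$. ■

## 5. DIFFERENTIABILITY, WELL-POSEDNESS AND CONVEXITY

In this section $F$ is $K$-convex. When $u+t\mathcal B\subseteq U$, put
$$R(u,t)=\sup_{|h|\le t}\|f(u+h)+f(u-h)-2f(u)\|.$$
The relevant moduli are
$$\omega_2(t)=t^{4/3},\qquad\omega_3(t)=\frac{t}{\log(1/t)},\qquad\omega_m(t)=t\quad(m\ge4).$$
For each $w$, the function $h\mapsto v(u+h,w)+v(u-h,w)-2v(u,w)$ is convex, even and zero at the origin. Consequently it is nonnegative, and $R(u,t)/t$ is nondecreasing in $t$.

**Lemma 4.** *The map $f$ is Fréchet differentiable at $u$ if and only if $R(u,t)=o(t)$. In that case each $v(\cdot,w)$ has a unique subgradient $\xi(w)$ at $u$, the derivative is $f'(u)h=\langle\xi(\cdot),h\rangle$, and*
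$$\tfrac12R(u,t)\le\sup_{|h|\le t}\|f(u+h)-f(u)-f'(u)h\|\le R(u,t).$$

*Proof.* If $f$ is differentiable, the triangle inequality gives the left estimate, and hence $R(u,t)=o(t)$.

Conversely, let $\xi(w)$ be any subgradient. The two numbers $v(u\pm h,w)-v(u,w)\mp\langle\xi(w),h\rangle$ are nonnegative and add up to the second difference. So
$$0\le v(u+h,w)-v(u,w)-\langle\xi(w),h\rangle\le R(u,|h|).\tag{4}$$
If $R(u,t)=o(t)$, then $\langle\xi(\cdot),h\rangle$ is the uniform limit of the difference quotients in the direction $h$. It is therefore uniquely determined and continuous on $W$. The remaining claims follow from (4). ■

We now connect large second differences with spreading sequences. Let $n=1$. To a pair $(u,t)$ we attach a weight $w\in W$ that maximizes $v(u+t,w)+v(u-t,w)-2v(u,w)$, and a point $y\in\operatorname{cl}V(u)$ with $\langle w,y\rangle=v(u,w)$. We then set
$$a=\frac{v(u,w)-v(u-t,w)}t,\qquad b=\frac{v(u+t,w)-v(u,w)}t,\qquad\varepsilon=b-a=\frac{R(u,t)}t,$$
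$$J=[a+\varepsilon/4,\ b-\varepsilon/4],\qquad s=\Pi(w-y).$$
Here $\Pi$ is the orthogonal projection onto the $(m-1)$-dimensional space $p^\perp$. The passage from $(w,y)$ to $s$ is Minty's change of variables [18].

**Lemma 5.** *Let $(u,t)$ and $(u',t')$ satisfy $|u-u'|\ge\max\{t,t'\}$, and mark the data of the second pair with primes. If $J\cap J'\ne\emptyset$, then*
$$|s-s'|^2\ge(\varepsilon+\varepsilon')\,|u-u'|.$$

*Proof.* Assume $u<u'$. Convexity in the parameter gives
$$v(u',w)-v(u,w)\ge b(u'-u),\qquad v(u,w')-v(u',w')\ge-a'(u'-u).$$
The choice of $y$ and $y'$ gives
$$v(u',w)-v(u',w')\le\langle w-w',y'\rangle,\qquad v(u,w')-v(u,w)\le\langle w'-w,y\rangle.$$
In the two displays the left sides have the same sum. Since $w-w'\in p^\perp$, it follows that
$$(b-a')(u'-u)\le\langle\Pi(w-w'),\Pi(y'-y)\rangle\le\tfrac14|s-s'|^2.$$
Finally, $J\cap J'\neq\emptyset$ implies $b-a'\ge(\varepsilon+\varepsilon')/4$. ■

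**Proposition 2.** *Let $Q\subseteq U$ be a closed cube with edges parallel to the axes. There are $t_0,C>0$ such that the following hold for all $\lambda>0$.*

*(i) If $m=2$, then $\operatorname{vol}\{u\in Q:\ R(u,t)>\lambda\omega_2(t)\text{ for some }t\le t_0\}\le C\lambda^{-3/2}$.*

*(ii) If $m=3$ and $t\le t_0$, then $\operatorname{vol}\{u\in Q:\ R(u,t)>\lambda\omega_3(t)\}\le C\lambda^{-2}$.*

*Proof.* Choose $t_1\in(0,1/2)$ with $Q+t_1\mathcal B\subseteq U$. Choose $M$ such that, on this set, $V(u)\subseteq M\mathcal B$ and $f$ is $M$-Lipschitz. Let $E$ be the set to be measured; it is relatively open in $Q$.

We first treat $n=1$, with $t_0=t_1$ and constants depending only on $M$ and $W$. All intervals $J$ lie in $[-M,M]$, we always have $\varepsilon\le2M$, and all points $s$ lie in a fixed ball of $p^\perp$.

(i) Vitali's lemma gives disjoint intervals $[u_i-t_i,u_i+t_i]$ with $\varepsilon_i>\lambda t_i^{1/3}$ and $\operatorname{vol}E\le10\sum_it_i$. Identify $p^\perp$ with $\mathbb R$. By Lemma 5, the rectangles
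$$J_i\times\Big(s_i-\tfrac12\sqrt{\varepsilon_it_i},\ s_i+\tfrac12\sqrt{\varepsilon_it_i}\Big)$$
are pairwise disjoint. They lie in a fixed bounded set, so
$$\lambda^{3/2}\sum_it_i\le\sum_i\varepsilon_i^{3/2}t_i^{1/2}\le C.$$

(ii) Put $\eta=\lambda/\log(1/t)$. We may assume $E\neq\emptyset$, so that $\eta\le2M$. Let $u_1<\dots<u_P$ be a maximal subset of $E$ with mutual distances at least $t$. Then $\operatorname{vol}E\le2tP$. Each interval $J_i$ has length at least $\eta/2$. Hence some point of $[-M,M]$ belongs to $N\ge P\eta/(4M)$ of them, and
$$\operatorname{vol}E\le8MtN/\eta.\tag{5}$$
By Lemma 5, the corresponding $N$ points $s_i$, taken in their natural order, form an $\eta t$-spreading sequence in the plane $p^\perp$. Theorem 2 gives $\eta tN\log^2N\le C$. If $N\ge t^{-1/2}$, this yields
$$\eta tN\le C/\log^2(1/t).$$
If $N<t^{-1/2}$, the same bound follows from $\eta tN\le2M\sqrt t$. Substituting it in (5) gives $\operatorname{vol}E\le C\lambda^{-2}$.

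For general $n$, let $R_i$ be the quantity $R$ computed along the $i$-th coordinate direction $e_i$. The ball $t\mathcal B$ lies in the convex hull of the points $\pm nte_i$, so $R(u,t)\le\max_iR_i(u,nt)$. Take $t_0=t_1/n$ and note that $\omega_m(nt)\le C\omega_m(t)$ for $t\le t_0$. The result follows from the one-dimensional case and Fubini's theorem. ■

We can now prove the main result.

**Theorem 3.** *Let $F$ be $K$-convex, with locally bounded value map.*

*(i) For every compact $Q\subseteq U$, we have $\int_QR(u,t)\,du=O(\omega_m(t))$ as $t\downarrow0$.*

*(ii) If $m=2$, then at almost every $u\in U$ the map $f$ is Fréchet differentiable and*
$$\|f(u+h)-f(u)-f'(u)h\|=O(|h|^{4/3}).$$

*(iii) If $m=3$ and $\beta>1/2$, then at almost every $u\in U$ the map $f$ is Fréchet differentiable and*
$$\|f(u+h)-f(u)-f'(u)h\|=O\left(\frac{|h|\,\big(\log\log(1/|h|)\big)^\beta}{\log(1/|h|)}\right).$$

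*Proof.* It is enough to work on a cube $Q$ as in Proposition 2.

For $m\ge4$, (i) follows from the Lipschitz continuity of $f$. For $m=2,3$ it follows by integrating the estimates of Proposition 2 over $\lambda\ge1$.

Letting $\lambda\to\infty$ in Proposition 2(i) shows that $R(u,t)=O(t^{4/3})$ almost everywhere. Lemma 4 then gives (ii).

For (iii), apply Proposition 2(ii) with $t_j=\exp(-2^j)$ and $\lambda=j^\beta$. Since $\sum_j j^{-2\beta}<\infty$, the Borel–Cantelli lemma shows that almost every $u$ satisfies $R(u,t_j)/t_j\le j^\beta2^{-j}$ for all large $j$. For such $j$ and $t_{j+1}\le t\le t_j$, monotonicity gives
$$\frac{R(u,t)}t\le j^\beta2^{-j}\le C\,\frac{(\log\log(1/t))^\beta}{\log(1/t)}.$$
Lemma 4 completes the proof. ■

As in scalar optimization [12], differentiability of the value yields well-posedness of the dual problem. The conjugate dual of $(P_u)$ with weight $w$ is
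$$(P^*_{u,w})\qquad\max_{\xi\in\mathbb R^n}\ \inf_{u'\in U}\big(v(u',w)-\langle\xi,u'-u\rangle\big).$$
Its optimal value is $v(u,w)$. Its solutions, the multipliers, are the subgradients of $v(\cdot,w)$ at $u$. Let $\Gamma_u(w,\xi)\in[0,+\infty]$ be the amount by which the dual objective at $\xi$ falls short of $v(u,w)$.

**Definition 3.** The dual problems are *uniformly well-posed at $u$* if each $(P^*_{u,w})$ has a unique solution $\xi(w)$, and $\Gamma_u(w_j,\xi_j)\to0$ implies $|\xi_j-\xi(w_j)|\to0$ for all sequences $w_j\in W$ and $\xi_j\in\mathbb R^n$.

**Corollary 1.** *Under the assumptions of Theorem 3, let $m\le3$. Then the dual problems are uniformly well-posed at almost every $u$. If $m=2$, then for almost every $u$ there are $C_u,\delta_u>0$, independent of $w$, such that*
$$|\xi-\xi(w)|\le C_u\,\Gamma_u(w,\xi)^{1/4}\qquad\text{whenever }\Gamma_u(w,\xi)\le\delta_u.$$

*Proof.* Let $f$ be differentiable at $u$. The definition of $\Gamma_u$ and (4) give $\langle\xi-\xi(w),h\rangle\le\Gamma_u(w,\xi)+R(u,|h|)$. Hence, for all small $t$,
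$$|\xi-\xi(w)|\le\frac{\Gamma_u(w,\xi)+R(u,t)}t.$$
This proves the first claim. For the second, use Theorem 3(ii) and Lemma 4, and take $t=\Gamma_u(w,\xi)^{3/4}$ when this number is positive. ■

The moduli $\omega_m$ are optimal even for vector problems with a linear objective.

**Theorem 4.** *Let $K$ and $n$ be arbitrary, and let $U=(0,1)^n$, $X=\mathbb R^m$ and $F(u,x)=\{x\}$.*

*(i) Let $m\in\{2,3\}$, and let $\omega$ be a positive function with $\omega(t)=o(\omega_m(t))$. There are a bounded convex set $D$ with nonempty sections and a sequence $t_j\downarrow0$ such that*
$$R(u,t_j)\ge2^j\omega(t_j)\qquad\text{whenever }u+t_j\mathcal B\subseteq U.$$

*(ii) Let $m\ge4$. There are a bounded convex set $D$ with nonempty sections and $c>0$ such that*
$$\|f(u+h)+f(u-h)-2f(u)\|\ge c|h|\qquad\text{whenever }u\pm h\in U.$$
*At no point does $f$ have a one-sided derivative in norm in any nonzero direction. At every $u$, some dual problem has more than one solution.*

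*Proof.* We begin with a construction for one parameter. Let $\{0,1\}\subseteq T\subseteq[0,1]$ and $\varepsilon>0$. Suppose that $w_\tau\in W$, $\alpha_\tau\in[0,1]$ and $\xi_\tau\in\mathbb R$ satisfy
$$\alpha_\sigma-\alpha_\tau-\xi_\tau(\sigma-\tau)+|w_\sigma-w_\tau|^2\ge\varepsilon|\sigma-\tau|\qquad(\sigma,\tau\in T).\tag{6}$$
Let $V$ be the map on $[0,1]$ whose graph is the closed convex hull of the points $(\tau,y(w_\tau,\alpha_\tau))$. Its values belong to $\chi$ and lie in a ball that depends only on $K$ and $p$.

Fix $\tau\in T$. The inequality
$$\langle w_\tau,y\rangle\ge\alpha_\tau-|w_\tau|^2+\xi_\tau(u-\tau)+\varepsilon|u-\tau|$$
defines a closed convex set of pairs $(u,y)$. By (1) and (6), this set contains all the generating points, with equality at the one indexed by $\tau$. Therefore
$$v(u,w_\tau)\ge v(\tau,w_\tau)+\xi_\tau(u-\tau)+\varepsilon|u-\tau|.\tag{7}$$
If $0<\tau<1$, the slope of $v(\cdot,w_\tau)$ thus jumps by at least $2\varepsilon$ at $\tau$.

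(i) For a fixed $c_0\in(0,1]$ and every integer $q\ge2$, there are points $w^0,\dots,w^{N-1}\in W$ with
$$|w^i-w^j|^2\ge\frac{c_0|i-j|}{Nq^2}.\tag{8}$$
For $m=2$ take $N=q^2$ equally spaced points. For $m=3$ take $N=4^{q-1}$ and apply Lemma 3(i) in a square contained in $W$. Put $h=1/(Nq)$. In both cases $h/q\ge\omega_m(h)$.

Let $T=h\mathbb Z\cap[0,1]$. Write $\tau=(bN+i)h$ with $0\le i<N$, and call $b$ the block of $\tau$. Put $w_\tau=w^i$ if $b$ is even and $w_\tau=w^{N-1-i}$ if $b$ is odd. Consecutive blocks are separated by the points $\kappa_b=b/q-h/2$, and the weights in two consecutive blocks are symmetric about the separating point. Define
$$\alpha(u)=\frac1q\sum_{b=1}^q(u-\kappa_b)_+,\qquad\alpha_\tau=\alpha(\tau),\qquad\xi_\tau=\alpha'(\tau).$$

We claim that (6) holds with $\varepsilon=c_0/(2q)$. Within a block $\alpha$ is affine, and (8) reads $|w_\sigma-w_\tau|^2\ge c_0|\sigma-\tau|/q$. If $\sigma$ and $\tau$ lie in different blocks, let $\kappa$ be the first separating point on the way from $\tau$ to $\sigma$. Put $d_1=|\tau-\kappa|<1/q$ and $d_2=|\sigma-\kappa|$. Then
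$$\alpha_\sigma-\alpha_\tau-\xi_\tau(\sigma-\tau)\ge d_2/q,$$
which proves (6) if $d_2\ge d_1$. If $d_2<d_1$, the grid point $2\kappa-\sigma$ lies in the block of $\tau$ and carries the weight $w_\sigma$. Hence $|w_\sigma-w_\tau|^2\ge c_0(d_1-d_2)/q$. The left side of (6) is then at least $c_0d_1/q\ge\varepsilon(d_1+d_2)$, and the claim follows.

Every $u\in(h,1-h)$ is within $h/2$ of some $\tau\in T\cap(0,1)$. By (7), the function $v(\cdot,w_\tau)-\varepsilon|\cdot-\tau|$ is convex. Consequently
$$v(u+h,w_\tau)+v(u-h,w_\tau)-2v(u,w_\tau)\ge\varepsilon h\ge\tfrac12c_0\,\omega_m(h).$$

Choose $q_j\uparrow\infty$ so that the corresponding steps $t_j$ satisfy $\omega(t_j)\le\frac12c_04^{-j}\omega_m(t_j)$. Let $V_j$ be the corresponding maps, and let $D$ be the graph of $u\mapsto\sum_j2^{-j}V_j(u_1)$ over $U$. This set is bounded and convex. The scalar second differences of all the summands are nonnegative, so the $j$-th summand alone gives the required bound.

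(ii) Now $W$ contains a three-dimensional cube. By Lemma 3(ii), condition (6) can be met with $T=[0,1]$, $\alpha_\tau=\xi_\tau=0$ and some $\varepsilon>0$. Let $V_0$ be the resulting map, and let $D$ be the graph of $u\mapsto\sum_{i=1}^nV_0(u_i)$ over $U$. Evaluating at the weights $w_{u_i}$ and using (7), we find
$$\|f(u+h)+f(u-h)-2f(u)\|\ge2\varepsilon\max_i|h_i|.$$
A one-sided derivative at $u$ in a direction $h\ne0$ would give $f(u+2th)+f(u)-2f(u+th)=o(t)$, contrary to this bound. Finally, $v(\cdot,w_{u_1})$ has a kink at $u$, so its subgradient there is not unique. ■

## 6. CONCLUDING REMARKS

Theorems 3 and 4 give the counterpart of Alexandrov's estimate for convex set-optimization. They use more than convexity of the embedded map. Lemma 5 also depends on the concavity of $v(u,\cdot)$, which a general convex operator into $C(W)$ lacks.

Theorem 2 has a consequence outside optimization. Let $\psi$ have a 1-Lipschitz gradient on the unit disc. Its critical points satisfy $|\psi(s)-\psi(s')|\le|s-s'|^2/2$. So if $\psi$ has $N$ critical values at mutual distances at least $\varepsilon$, then $\varepsilon N\log^2N\le C$. The general entropy bound of [25] has the order $\varepsilon N\le C$ in this case.

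Two questions are not settled here. For $m=3$ the rate in the mean is exact, but we do not know whether the iterated logarithm can be removed from the pointwise estimate in Theorem 3(iii). Moreover, Example 1 uses the Pareto cone and nonconvex fronts. We do not know the best exponent in Theorem 1(i) for a prescribed nonsimplicial cone, or when all the sets $V(u)+K$ are convex.
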